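\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\id}{Id}

\title{ADMM with penalty parameters of unbounded variation:\\ convergence for semialgebraic convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Convergence theorems for ADMM with variable parameters usually require these to be monotone or of bounded variation. We show that much less is needed for finite dimensional convex problems which have semialgebraic data and a saddle point. If the penalty parameters differ by $O((\log k)^{-\gamma})$, $\gamma>2$, from a sequence of bounded variation with positive limit, then the iterates converge to a saddle point from every starting point, and the ergodic rate $O(1/k)$ is preserved. This holds for the classical method with an injective linear operator. It also holds for the proximal method with an additional smooth function, if the metrics are proportional to the penalty parameter and satisfy suitable positivity conditions. Boundedness of the iterates is proved, not assumed. Two examples show that semialgebraicity and proportionality cannot be omitted: without either one, the iterates can be unbounded although the parameters converge at a polynomial rate.

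\section{Introduction}\label{sec1}

Consider the optimization problem
\begin{equation}\label{prim}
\inf_{x\in\R^n}\{f(x)+h(x)+g(Ax)\},
\end{equation}
where $f:\R^n\to\R\cup\{+\infty\}$ and $g:\R^m\to\R\cup\{+\infty\}$ are proper, convex and lower semicontinuous, $h:\R^n\to\R$ is convex with $L$-Lipschitz gradient, $L\ge0$, and $A\in\R^{m\times n}$. Its Lagrangian is
$$l(x,z,y)=f(x)+h(x)+g(z)+\ip{y}{Ax-z}.$$
The saddle points of $l$ are the triples $(x^*,z^*,y^*)$ with
\begin{equation}\label{kkt}
-A^Ty^*-\nabla h(x^*)\in\partial f(x^*),\qquad y^*\in\partial g(z^*),\qquad Ax^*=z^*.
\end{equation}
Banert, Bo\c t and Csetnek \cite{bbc}, building on \cite{st}, studied the following alternating direction method of multipliers (ADMM) for a constant penalty parameter $c_k$. We write $\|x\|_M^2=\ip{x}{Mx}$.

\begin{algorithm}\label{alg}
Let $c_k>0$ and let $M_1^k,M_2^k$ be symmetric positive semidefinite matrices. Starting from any $(x^0,z^0,y^0)$, compute for $k\ge1$
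\begin{align*}
x^k&\in\argmin_x\Big\{f(x)+\ip{x}{\nabla h(x^{k-1})}+\frac{c_k}2\|Ax-z^{k-1}+c_k^{-1}y^{k-1}\|^2+\frac12\|x-x^{k-1}\|^2_{M_1^k}\Big\},\\
z^k&=\argmin_z\Big\{g(z)+\frac{c_k}2\|Ax^k-z+c_k^{-1}y^{k-1}\|^2+\frac12\|z-z^{k-1}\|^2_{M_2^k}\Big\},\\
y^k&=y^{k-1}+c_k(Ax^k-z^k).
\end{align*}
\end{algorithm}

The classical ADMM is the case $h=0$, $M_1^k=0$, $M_2^k=0$. The convergence proof in \cite[Section 3.2]{bbc} rests on an inequality for a single iteration. For a saddle point $(x^*,z^*,y^*)$ put
$$d_k(x,z,y)=\|x-x^*\|^2_{M_1^k}+\|z-z^*\|^2_{M_2^k+c_k\id}+c_k^{-1}\|y-y^*\|^2.$$
If $M_1^k\succcurlyeq\frac L2\id$, then
\begin{equation}\label{fejer}
d_k(x^k,z^k,y^k)+\rho_k\le d_k(x^{k-1},z^{k-1},y^{k-1}),
\end{equation}
where
$$\rho_k=c_k\|Ax^k-z^{k-1}\|^2+\|x^k-x^{k-1}\|^2_{M_1^k-\frac L2\id}+\|z^k-z^{k-1}\|^2_{M_2^k}.$$

To add up these inequalities one has to compare $d_{k+1}$ with $d_k$. For this reason the metrics are assumed to decrease in \cite{bbc}. Monotonicity up to summable errors is the assumption in \cite{cv,gam}. For the penalty parameter, the standard condition since the work of He, Yang and Wang \cite{hyw} has been
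\begin{equation}\label{bv}
\inf_kc_k>0,\qquad\sum_k|c_{k+1}-c_k|<+\infty.
\end{equation}
It also underlies the results on Douglas--Rachford splitting with variable step sizes in \cite{ltd,lmn,abdt}. It excludes even the sequence $c_k=1+(-1)^k/(k+1)$. In \cite{online} summability is relaxed under additional assumptions, which include boundedness of the iterates. For the proximal point method, relative errors that are only square summable were treated in \cite{hh}.

Many problems solved by ADMM, among them all linear, second-order cone and semidefinite programs, have semialgebraic data. For descent methods this property allows very general variable metrics \cite{abs,fgp}, but those proofs need a decreasing objective function. For convex splitting methods, semialgebraicity has been used to obtain rates for iterations which are already Fej\'er monotone \cite{blt}. Our aim is to use it in place of \eqref{bv}. In this paper:

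$\bullet$ we give a convex problem in $\R^2$ with a saddle point on which the classical ADMM is unbounded although $c_k=1+O(k^{-1/3})$ (Theorem \ref{ex1});

$\bullet$ we give a semialgebraic convex problem with a saddle point on which Algorithm \ref{alg} is unbounded although $c_k=1$, $M_2^k=0$ and $M_1^k=M_1+O(k^{-1/6})$ (Theorem \ref{ex2});

$\bullet$ we prove that neither can happen if the data are semialgebraic, a saddle point exists and $(c_k,M_1^k,M_2^k)=\theta_k(c,M_1,M_2)$, where $M_1+A^TA\succ0$ and, if $L>0$, $M_1\succ\frac L2\id$. In this setting the iterates converge whenever $\theta_k$ differs by $O((\log k)^{-\gamma})$, $\gamma>2$, from a sequence of bounded variation with limit $1$ (Theorem \ref{main}).

The last statement is the main result. The deviations it allows need not lie in any $\ell^q$ with $q<\infty$, and their signs may depend on the iterates in any way. To our knowledge, no such result was available for semidefinite programs without further assumptions.

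The proof uses function values, and not only the monotonicity on which \eqref{fejer} is based. Changing $\theta_k$ does harm only to the extent that error is exchanged between the primal and the dual variables. We bound this exchange by the line integral of a Lipschitz vector field, which we construct with the finiteness principle of Fefferman and Shvartsman \cite{fs}. The integral can be large only if the iterates keep circling, and a second property of the same field limits the circling.

\section{Two examples of divergence for Algorithm \ref{alg} with convergent parameters}\label{sec2}

The two examples of this section explain the hypotheses of Section \ref{sec3}. In both, the algorithm reduces to a proximal point method for a saddle function, as in \cite{rock}, and a slow rotation is driven by the classical mechanism of parametric resonance.

\begin{theorem}\label{ex1}
There exist an instance of \eqref{prim} with $n=m=2$, $A=\id$, $h=0$ and a saddle point, and positive numbers $c_k=1+O(k^{-1/3})$, such that the classical ADMM generates an unbounded sequence from some starting point.
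\end{theorem}

\begin{proof}
Let $\pi_t$ be the projection of $\R$ onto $[-t,t]$ and put
$$K_t(a,b)=\pi_t(a)\pi_t(b)+t(|a|-t)_+-t(|b|-t)_+,\qquad K=\sum_{j\ge1}\frac{K_{2^j}}{j(j+1)}.$$
The function $K_t$ is convex in $a$, concave in $b$, $t$-Lipschitz in each variable, and equal to $ab$ on $[-t,t]^2$. Let $f(a,v)=\sup_b\{K(a,b)-bv\}$ and let $g$ be the indicator function of $\R\times\{0\}$. Since $f\ge0=f(0)$, the origin is a saddle point of $l$.

Given $p=(a,b)$ and $c\in[\frac12,2]$, let $p^+=(a^+,b^+)$ be the saddle point of the function $K(a',b')+\frac c2(a'-a)^2-\frac1{2c}(b'-b)^2$. Then $c(a-a^+)$ is a subgradient of $K(\cdot,b^+)$ at $a^+$, and $v=(b^+-b)/c$ is a supergradient of $K(a^+,\cdot)$ at $b^+$. Hence $(c(a-a^+),-b^+)\in\partial f(a^+,v)$. Consequently, one ADMM iteration with penalty $c$ maps $z=(a,0)$, $y=(0,b)$ to $z^+=(a^+,0)$, $y^+=(0,b^+)$. By \eqref{fejer}, $\|p^+\|\le2\|p\|$.

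Write $a+ib=e^{\ell+i\phi}$ with $\ell$ large, and put $\omega=(\log2)/\ell$. Let $J$ be the least integer with $2^J>2\|p\|$. Near $p^+$ the terms of $K$ with $j\ge J$ add up to $a'b'/J$, and the sum of the other terms has Lipschitz constant $O(2^J/J^2)$. This gives first $\|p^+-p\|=O(\omega\|p\|)$ and then
$$a^+=a-c^{-1}\omega b+O(\omega^2\|p\|),\qquad b^+=b+c\,\omega a+O(\omega^2\|p\|),$$
with absolute constants. Choose $c=1+M\omega\sin2\phi$, where $M\ge1$ and $M\omega\le\frac12$. Taking the logarithm of $(a^++ib^+)/(a+ib)$ we find
$$\ell^+-\ell=M\omega^2\sin^22\phi+O(\omega^2+M^2\omega^3),\qquad\phi^+-\phi=\omega+O(M\omega^2).$$
Thus $U=\ell+\frac M8\omega\sin4\phi$ satisfies $U^+-U=\frac M2\omega^2+O(\omega^2+M^2\omega^3)$.

Fix a large $M$, and then $\ell_0$ so large that $\ell\ge\ell_0$ implies $M\omega\le\frac12$, $U^+-U\ge\omega^2$ and $3U^2\omega^2\ge1$. Start with $\ell\ge\ell_0+2$ and choose $c_k$ by the above rule in every iteration. Since $|U-\ell|\le1$, we always have $\ell\ge\ell_0$, and $U^3$ grows by at least $1$ per iteration. After $k$ iterations $\ell\ge k^{1/3}-1$, which proves both assertions.
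\end{proof}

\begin{theorem}\label{ex2}
There exist an instance of \eqref{prim} with $n=6$, $m=2$, $h=0$, semialgebraic $f,g$ and a saddle point, and symmetric positive semidefinite matrices $M_1^k=M_1+O(k^{-1/6})$ with $M_1+A^TA=\id$, such that Algorithm \ref{alg} with $c_k=1$ and $M_2^k=0$ generates an unbounded sequence from some starting point.
\end{theorem}

\begin{proof}
Identify $\R^2$ with $\mathbb C$ and write $x=(a,v)$, where $a=(\xi,t,w)\in\mathbb C\times\R\times\R$ and $v\in\mathbb C$. Let $Ax=v$ and $M_1x=(a,0)$, let $g$ be the indicator function of $\{0\}$, and put
\begin{equation}\label{fex}
f(\xi,t,w,v)=\sup_{s\ge0,\ y\in\mathbb C}\Big\{\ip{y}{s\xi-v}+s^6t-\frac67s^7-\frac25|y|^{5/2}\Big\}.
\end{equation}
This function is convex, lower semicontinuous and semialgebraic, and $f\ge0=f(0)$. So the origin is a saddle point of $l$.

We prescribe the iterates for large $k$; a shift of the index then gives the theorem. Let $s_k=k^{-1/6}$ and $y^k=s_k^4\exp(i\sum_{j\le k}s_j)$. Let
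$$\chi(s)=s^{-1}\big(1+s^2-(1-s^6)^{-2/3}e^{-is}\big)=i+O(s),$$
which is analytic near $0$, and put
$$\xi^k=\chi(s_k)y^k,\quad t^k=s_k-\tfrac16s_k^3\,\mathrm{Re}\,\chi(s_k),\quad w^k=\log k,\quad v^k=y^k-y^{k-1},\quad z^k=0.$$
Then $v^k=s_k\xi^k-|y^k|^{1/2}y^k$ and $\ip{y^k}{\xi^k}=-6s_k^5(t^k-s_k)$.

We claim that at $x^k$ the supremum in \eqref{fex} is attained at $(s_k,y^k)$. By the last two identities, the value at $(s,y)$ minus the value at $(s_k,y^k)$ equals
$$(s-s_k)\ip{y-y^k}{\xi^k}-B_k(y)-6\int_{s_k}^s\big[\sigma^5(\sigma-s_k)-(t^k-s_k)(\sigma^5-s_k^5)\big]\,d\sigma,$$
where $B_k$ is $\frac25|\cdot|^{5/2}$ minus its linearization at $y^k$. The Hessian of $\frac25|y|^{5/2}$ is at least $|y|^{1/2}\id$, so $B_k(y)\ge\kappa s_k^2|y-y^k|^2$ for an absolute constant $\kappa>0$. Since $t^k-s_k=O(s_k^4)$, the integral is at least $\frac1{50}\max\{s,s_k\}^5(s-s_k)^2$ for large $k$. As $|\xi^k|=O(s_k^4)=o(s_k^{7/2})$, the first term is dominated by the other two, and the claim follows. Consequently
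$$(r^k,-y^k)\in\partial f(x^k),\qquad\text{where }r^k=(s_ky^k,s_k^6,0).$$

From $y^{k-1}=(1-is_k+O(s_k^2))y^k$ and $s_{k-1}-s_k=O(s_k^7)$ we get $a^{k-1}-a^k=r^k+O(s_k^6)$, whereas $\|r^k\|\ge s_k^5$. Hence there is a symmetric matrix $E_k=O(s_k)$ with $(\id+E_k)(a^{k-1}-a^k)=r^k$. With $M_1^k(a,v)=((\id+E_k)a,0)$, the displayed inclusion is the optimality condition for $x^k$ in Algorithm \ref{alg}. The other two updates hold by construction, and $w^k\to+\infty$.
\end{proof}

\section{The ADMM algorithm with variable penalty parameters for semialgebraic problems}\label{sec3}

A set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function is semialgebraic if its epigraph is. From now on we work in the following setting.

\begin{problem}\label{pb}
In \eqref{prim}, let $f,g,h$ be semialgebraic and let $l$ have a saddle point. Let $c>0$ and let $M_1,M_2$ be symmetric positive semidefinite matrices such that $M_1+A^TA\succ0$ and, if $L>0$, $M_1\succ\frac L2\id$. For a sequence of positive numbers $(\theta_k)_{k\ge1}$, Algorithm \ref{alg} is run with
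$$(c_k,M_1^k,M_2^k)=\theta_k(c,M_1,M_2).$$
\end{problem}

\begin{remark}
Both subproblems are then strongly convex, so the iterates are well defined. The setting contains the classical ADMM with $A$ of full column rank. It also contains the linearized ADMM, where $A$ is arbitrary, $M_2=0$ and $M_1=\tau^{-1}\id-cA^TA$ with $\tau^{-1}-c\|A\|^2>\frac L2$. Its primal and dual step sizes are $\tau/\theta_k$ and $c\theta_k$.
\end{remark}

We use three facts from semialgebraic geometry \cite{bcr,dm}. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. Finally, after a substitution $\eta\mapsto\eta^q$ with a positive integer $q$, a semialgebraic curve is given for small $\eta>0$ by a convergent Laurent series with finitely many negative powers. We call the latter a \emph{Laurent curve}. We also need the following result.

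\begin{lemma}[see {\cite[Theorem 1.1]{fs}}]\label{FS}
For every $d$ there is a constant $C_d$ with the following property. Assign to each point $p$ of a metric space a nonempty compact convex set $\mathcal K(p)\subseteq\R^d$. If $\mathcal K$ has a $\lambda$-Lipschitz selection on every subset with at most $2^d$ points, then it has a $C_d\lambda$-Lipschitz selection on the whole space.
\end{lemma}

\subsection{A Lipschitz vector field associated with a Fenchel--Young inequality}\label{sub31}

In this subsection and the next, $\R^d=\R^{d_1}\times\R^{d_2}$, and $F,G:\R^d\to[0,+\infty]$ are convex semialgebraic functions with $F(0)=G(0)=0$ and
\begin{equation}\label{H}
\ip ra+\ip sb+\|r\|^2+\|s\|^2\le F(a,s)+G(r,b)\quad\forall a,r\in\R^{d_1},\ \forall b,s\in\R^{d_2}.
\end{equation}
A \emph{state} is a pair $\zeta=(p,u)$, with $p=(a,b)$ and $u=(r,s)$, for which
$$\varphi(\zeta):=F(a,s)+G(r,b)<+\infty.$$
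In the application, $a$ and $b$ are the primal and dual errors and $u$ is the residual. The exchange between $a$ and $b$ is measured by
$$\psi(\zeta):=|\ip ra|+|\ip sb|.$$
A \emph{rescaling} of $u$ is a vector $v=(t_1r,t_2s)$ with $t_1,t_2\in[\frac12,2]$.

For two states $\zeta,\zeta'$, inequality \eqref{H} gives
\begin{gather}
\ip r{a'}+\ip{s'}b\le\varphi(\zeta)+\varphi(\zeta'),\label{half}\\
D(\zeta,\zeta'):=\varphi(\zeta)+\varphi(\zeta')-\ip u{p'}-\ip{u'}p\ge\|u\|^2+\|u'\|^2.\label{Dpos}
\end{gather}
Taking $\zeta'=0$ shows that $\varphi(\zeta)\ge\|u\|^2$. Moreover,
\begin{equation}\label{qD}
\ip{u-u'}{p-p'}=D(\zeta,\zeta')-\tfrac12D(\zeta,\zeta)-\tfrac12D(\zeta',\zeta').
\end{equation}
For a triple of states $\Delta=(\zeta_0,\zeta_1,\zeta_2)$ and a real number $N\ge1$ we put
\begin{gather*}
\omega(\Delta)=\ip{p_1-p_0}{u_2-u_0},\qquad\epsilon(\Delta)=\sum_{i,j=0}^2D(\zeta_i,\zeta_j),\\
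E_N(\Delta)=\sum_{i=0}^2\Big(N\|u_i\|^2+\frac1N\|p_i-p_0\|^2\Big).
\end{gather*}

We begin with two estimates along curves. A \emph{curve of states} is a family of states $\zeta(\eta)$ such that $\zeta(\eta)$ and $\varphi(\zeta(\eta))$ are Laurent curves. For such a curve let
$$\alpha_\eta(\sigma,\sigma')=\ip{r(\sigma\eta)}{a(\sigma'\eta)},\qquad\beta_\eta(\sigma,\sigma')=\ip{s(\sigma\eta)}{b(\sigma'\eta)}.$$
Denote the coefficient of $\eta^i$ by a superscript $[i]$. Let $\nu$ be the least value of $i+j$ for which $\ip{r^{[i]}}{a^{[j]}}\ne0$ or $\ip{s^{[i]}}{b^{[j]}}\ne0$, and put $\Sigma(\eta)=\eta^\nu$. If there is no such pair $(i,j)$, put $\Sigma=0$. Multiplying the series shows that, as $\eta\downarrow0$,
\begin{equation}\label{kernel}
\alpha_\eta,\ \beta_\eta,\ \partial_\sigma\partial_{\sigma'}\alpha_\eta,\ \partial_\sigma\partial_{\sigma'}\beta_\eta=O(\Sigma(\eta))\quad\text{locally uniformly on }(0,\infty)^2.
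\end{equation}

\begin{lemma}\label{curve1}
Let $\zeta(\eta)$ be a curve of states. For every sufficiently small $\sigma>0$ there are $c',C>0$ such that, for all small $\eta$ and all rescalings $v$ of $u(\eta)$,
$$c'\,\Sigma(\eta)\le C\varphi(\zeta(\eta))-\ip v{p(\sigma\eta)}.$$
\end{lemma}

\begin{proof}
We have $\ip v{p(\sigma\eta)}=t_1\alpha_\eta(1,\sigma)+t_2\beta_\eta(1,\sigma)$. If $\Sigma=O(\varphi(\zeta))$, the claim follows from \eqref{kernel}.

Otherwise $\|u(\eta)\|^2\le\varphi(\zeta(\eta))=o(\eta^\nu)$, so $u^{[i]}=0$ for $i\le\nu/2$. Therefore $\eta^{-\nu}\alpha_\eta$ and $\eta^{-\nu}\beta_\eta$ converge to finite sums
$$\alpha(\sigma,\sigma')=\sum_{j<\nu/2}\alpha^{(j)}\sigma^{\nu-j}\sigma'^j,\qquad\beta(\sigma,\sigma')=\sum_{j<\nu/2}\beta^{(j)}\sigma^{\nu-j}\sigma'^j,$$
which are not both zero. By \eqref{half}, $\alpha(\sigma,\sigma')+\beta(\sigma',\sigma)\le0$. Hence, as $\sigma\downarrow0$,
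$$\alpha(1,\sigma)\le-\beta(\sigma,1)=o(\sigma^{\nu/2}),\qquad\beta(1,\sigma)\le-\alpha(\sigma,1)=o(\sigma^{\nu/2}).$$
The left-hand sides contain only powers $\sigma^j$ with $j<\nu/2$. So each of them is either identically zero or negative for all small $\sigma$, and at least one is negative. For such $\sigma$,
$$\eta^{-\nu}\ip v{p(\sigma\eta)}\le\tfrac12\big(\alpha(1,\sigma)+\beta(1,\sigma)\big)+o(1)$$
uniformly in $t_1,t_2$, which proves the claim.
\end{proof}

The next lemma concerns slow rotations. Along a Laurent curve their frequency has to change, and such a change is restricted by \eqref{qD}.

\begin{lemma}\label{curve2}
Let $\Delta(\eta)$ be a triple of curves of states, with associated functions $\Sigma_0,\Sigma_1,\Sigma_2$. Let $N(\eta)\ge1$ be a Laurent curve and let $\kappa>0$. There is $C>0$ such that, for all small $\eta$ and all $\tau\in(0,1]$,
$$|\omega(\Delta)|\le\kappa E_N(\Delta)+C\tau^{-1}\epsilon(\Delta)+C\tau(\Sigma_0+\Sigma_1+\Sigma_2).$$
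\end{lemma}

\begin{proof}
By \eqref{Dpos}, $|\omega|\le\sqrt{2NE_N\epsilon}$, which settles the case of bounded $N$. Since a Laurent series has constant sign for small $\eta$, we may assume that $N\to\infty$ and that $|\omega|>\kappa E_N$ for small $\eta$.

Put $\xi_i=p_i-p_0$ and $w_i=u_i-u_0$. The quantities $X=\max_i\|\xi_i\|$ and $U=\max_i\|w_i\|$ are of exact orders $\eta^{\nu_1}$ and $\eta^{\nu_2}$ for some integers $\nu_1,\nu_2$. We have
$$\kappa\Big(\frac N2U^2+\frac1NX^2\Big)\le\kappa E_N<|\omega|\le XU.$$
It follows that $X/U\to\infty$, so $\nu_1<\nu_2$. It also follows that $|\omega|\ge\kappa XU$, so $|\omega|$ is of exact order $\eta^{\nu_1+\nu_2}$.

Let a prime denote evaluation at $(1+\tau)\eta$, and put $\tau_j=(1+\tau)^{\nu_j}-1$. Then $\tau_2-\tau_1\ge2^{-|\nu_1|}\tau$ and, uniformly in $\tau\in(0,1]$,
\begin{equation}\label{dil}
\xi_i'-\xi_i=\tau_1\xi_i+O(\tau\eta^{\nu_1+1}),\qquad w_i'-w_i=\tau_2w_i+O(\tau\eta^{\nu_2+1}).
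\end{equation}
Let $q_{ij}=\ip{u_i-u_j}{p_i-p_j}$, so that $|q_{ij}|\le\epsilon$ by \eqref{qD}. Let $\pi$ be one of the two cyclic permutations of $\{0,1,2\}$. By \eqref{qD} and $\epsilon'=O(\epsilon)$,
\begin{align*}
-C\epsilon&\le\sum_i\ip{u_i'-u_{\pi(i)}}{p_i'-p_{\pi(i)}}\\
&=\sum_i\ip{u_i'-u_i}{p_i'-p_i}+\sum_iq_{i\pi(i)}\\
&\qquad+\sum_i\ip{\xi_i'-\xi_i}{w_i-w_{\pi(i)}}+\sum_i\ip{w_i'-w_i}{\xi_i-\xi_{\pi(i)}}.
\end{align*}
Here we used $\sum_i(w_i-w_{\pi(i)})=\sum_i(\xi_i-\xi_{\pi(i)})=0$. The term $\ip{u_i'-u_i}{p_i'-p_i}$ is the integral of $\partial_\sigma\partial_{\sigma'}(\alpha_\eta+\beta_\eta)$ over $[1,1+\tau]^2$ for the $i$-th curve. By \eqref{kernel} it is $O(\tau^2\Sigma_i)$. For $\pi:0\mapsto1\mapsto2\mapsto0$ one computes
$$\sum_i\ip{\xi_i}{w_i-w_{\pi(i)}}=q_{01}+q_{02}-\omega,\qquad\sum_i\ip{w_i}{\xi_i-\xi_{\pi(i)}}=q_{12}+\omega.$$
For $\pi^{-1}$ the two values are interchanged. Using \eqref{dil} for both permutations we obtain
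$$(\tau_2-\tau_1)|\omega|\le C\epsilon+C\tau^2(\Sigma_0+\Sigma_1+\Sigma_2)+C\tau\eta\,|\omega|.$$
For small $\eta$ the last term is absorbed by the left-hand side.
\end{proof}

We now pass from curves to one vector field which serves all states.

\begin{theorem}\label{field}
For every $\kappa>0$ there exist $\lambda\ge1$ and a Lipschitz map $e:\R^d\to\R^d$ with $e(0)=0$ such that, for all triples of states $\Delta$, all rescalings $v_i$ of $u_i$, all $N\ge1$ and all $\tau\in(0,1]$,
\begin{align}
\psi(\zeta_0)&\le\lambda\varphi(\zeta_0)+\ip{v_0}{e(p_0)},\label{fa}\\
|\omega(\Delta)|&\le\kappa E_N(\Delta)+\frac\lambda\tau\epsilon(\Delta)+\tau\Big(\lambda E_N(\Delta)+\sum_{i=0}^2\big[\lambda\varphi(\zeta_i)+\ip{v_i}{e(p_0)}\big]\Big).\label{fb}
\end{align}
\end{theorem}

\begin{proof}
Call a tuple $(\Delta,v_0,v_1,v_2,N,\tau)$ as in the statement a \emph{test} with base point $p_0$. For given $\lambda$, a test imposes the two affine inequalities \eqref{fa} and \eqref{fb} on the vector $e(p_0)$. Let $J=d\,2^d+1$.

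{\it Finitely many tests.} We claim that there is $\lambda\ge1$ such that any $J$ tests are satisfied, with this $\lambda$, by some $\lambda$-Lipschitz map vanishing at $0$. By Kirszbraun's extension theorem only the values at $0$ and at the base points matter. So this is a semialgebraic condition on $\lambda$ and the tests.

Suppose the claim is false. Then we can select, semialgebraically in $\lambda$, a $J$-tuple of tests for which the condition fails. After a substitution $\lambda=\eta^{-q}$, all entries of these tests and the corresponding values of $\varphi$ are Laurent curves. Fix $\sigma$ so small that Lemma \ref{curve1} applies to all $3J$ curves of states. For a constant $\Lambda>0$ and for the base point $p_0(\eta)$ of each test define
$$e_\eta(p_0(\eta))=-\Lambda\,p_0(\sigma\eta),\qquad e_\eta(0)=0.$$
Every Laurent curve $\xi$ satisfies $\|\xi(\sigma\eta)\|\le C\|\xi(\eta)\|$ for small $\eta$. Applied to the base points and their differences, this shows that $e_\eta$ is well defined and Lipschitz, with a constant independent of $\eta$. Applied to $p_i-p_0$, it gives $|\ip{v_i}{p_i(\sigma\eta)-p_0(\sigma\eta)}|\le CE_N(\Delta)$. Lemma \ref{curve1} therefore yields, for each test,
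\begin{align*}
\Lambda c'\,\Sigma_0&\le\Lambda C\varphi(\zeta_0)+\ip{v_0}{e_\eta(p_0)},\\
\Lambda c'\sum_i\Sigma_i&\le\Lambda CE_N(\Delta)+\sum_i\big[\Lambda C\varphi(\zeta_i)+\ip{v_i}{e_\eta(p_0)}\big],
\end{align*}
where $c',C>0$ depend neither on $\eta$ nor on $\Lambda$. By \eqref{kernel}, $\psi(\zeta_0)=O(\Sigma_0)$. Together with Lemma \ref{curve2}, this shows that for a large fixed $\Lambda$ the map $e_\eta$ satisfies \eqref{fa} and \eqref{fb} with a constant independent of $\eta$ in place of $\lambda$. These inequalities persist when the constant is increased. Since $\eta^{-q}\to\infty$, we have a contradiction.

{\it All tests.} Fix $\lambda$ as in the claim. Let $\mathcal K(p)$ be the compact convex set of vectors of norm at most $\lambda\|p\|$ which satisfy all tests with base point $p$. Take points $p^1,\dots,p^j$ with $j\le2^d$. The tuples $(e^1,\dots,e^j)$ with
$$\|e^i\|\le\lambda\|p^i\|,\qquad\|e^i-e^{i'}\|\le\lambda\|p^i-p^{i'}\|\qquad\forall i,i'$$
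form a nonempty compact convex subset of $\R^{dj}$. Each test based at one of these points cuts out a compact convex subset of it, and any $J\ge dj+1$ of these subsets intersect by the claim. By Helly's theorem all of them intersect. Thus $\mathcal K$ has nonempty values and satisfies the hypothesis of Lemma \ref{FS}, which provides $e$.
\end{proof}

\subsection{An estimate for the exchange between primal and dual variables}\label{sub32}

The following estimate does not refer to a particular algorithm. The doubling argument in its proof is the one used in the construction of Young's integral \cite{young}.

\begin{theorem}\label{exchange}
There exist $\delta_0\in(0,\frac14]$ and $C>0$, depending only on $F$ and $G$, with the following property. Let $T\ge3$, and let $\theta_k,\bar\theta_k$, $1\le k\le T$, and $\delta$ satisfy
$$|\bar\theta_k-1|\le\delta_0,\qquad\sum_{k<T}|\bar\theta_{k+1}-\bar\theta_k|\le1,\qquad|\theta_k-\bar\theta_k|\le\delta,\qquad\delta\log^2T\le\delta_0.$$
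Let $p_k=(a_k,b_k)$, $0\le k\le T$, have norm at most $R$. Assume that $\zeta_k=(p_k,u_k)$ is a state for $1\le k\le T$, where
\begin{equation}\label{kin}
u_k=(r_k,s_k)=\big(\theta_k(a_{k-1}-a_k),\ \theta_k^{-1}(b_{k-1}-b_k)\big).
\end{equation}
Then
$$\sum_{k=1}^T\psi(\zeta_k)\le C\mathcal D\log^2T,\qquad\text{where }\mathcal D=R^2+\sum_{k=1}^T\varphi(\zeta_k).$$
\end{theorem}

\begin{proof}
Take $e$ and $\lambda$ from Theorem \ref{field} with $\kappa=10^{-6}$. The constants $C$ below depend only on $e$ and $\lambda$, and not on $\delta_0\le\frac14$. Extend $p_k,\theta_k,\bar\theta_k$ to $k\in\Z$ by their first and last values, and define $u_k$ by \eqref{kin}. We write $\|\cdot\|_2$ for the $\ell^2$ norm with respect to $k\in\Z$. For integers $N\ge1$ let
$$Q(N)=\frac1N\|p_{k+N}-p_k\|_2^2,\qquad Q=\sup_{N\ge1}Q(N).$$
Since $\|u_k\|^2\le\varphi(\zeta_k)$, and since at most $T+N$ terms of $Q(N)$ are nonzero,
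\begin{equation}\label{Qtriv}
Q(N)\le NQ(1)\le4N\mathcal D,\qquad Q(N)\le4R^2(1+T/N).
\end{equation}

{\it Step 1: the line integral of $e$.} Let $Y(N)=\frac1N\sum_{k\in\Z}\ip{p_k-p_{k+N}}{e(p_k)}$. Then
$$Y(2N)-Y(N)=\frac1{2N}\sum_{k\in\Z}\ip{p_{k+N}-p_{k+2N}}{e(p_k)-e(p_{k+N})},$$
so $|Y(2N)-Y(N)|\le CQ$. For $N\ge T$ we have $|Y(N)|\le CR^2$. Hence
\begin{equation}\label{young}
|Y(N)|\le C(R^2+Q\log T)\qquad\forall N\ge1.
\end{equation}

{\it Step 2: averaged states.} Fix $N\le T$. With all sums over $j=k+1,\dots,k+N$, define
\begin{gather*}
P_k=\frac1N\sum p_j,\qquad V_k=P_{k-1}-P_k=\frac{p_k-p_{k+N}}N,\qquad\mu_k=\Big(\frac1N\sum\|p_j-p_k\|^2\Big)^{1/2},\\
(\bar a_k,\bar s_k)=\frac{\sum\theta_j(a_j,s_j)}{\sum\theta_j},\qquad(\bar r_k,\bar b_k)=\frac{\sum\theta_j^{-1}(r_j,b_j)}{\sum\theta_j^{-1}}.
\end{gather*}
Let $\bar p_k=(\bar a_k,\bar b_k)$, $\bar u_k=(\bar r_k,\bar s_k)$ and $\bar\zeta_k=(\bar p_k,\bar u_k)$. The arguments of $F$ and $G$ are averaged with different weights in order that, by \eqref{kin},
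\begin{equation}\label{resc}
V_k=\Big(\big(\tfrac1N\textstyle\sum\theta_j^{-1}\big)\bar r_k,\ \big(\tfrac1N\sum\theta_j\big)\bar s_k\Big).
\end{equation}
Thus $V_k$ is a rescaling of $\bar u_k$. All weights are at most $4/N$. Since $F$ and $G$ are convex and nonnegative, $\bar\zeta_k$ is a state for $0\le k\le T-N$, and
\begin{equation}\label{phibar}
\sum_{k=0}^{T-N}\varphi(\bar\zeta_k)\le4\mathcal D.
\end{equation}
We have $\|V_k\|\le2R/N$ and $\|\bar p_k-p_k\|\le4\mu_k$. The definition of $Q$ gives
\begin{equation}\label{l2}
\|V_k\|_2\le\sqrt{Q/N},\qquad\|\mu_k\|_2\le\sqrt{NQ},\qquad\|\bar p_k-p_{k+i}\|_2\le5\sqrt{NQ}\quad(|i|\le N).
\end{equation}
Comparing the weights with $1/N$ gives
\begin{equation}\label{twist}
\|\bar p_k-P_k\|\le C\mu_k\max_{k<j,j'\le k+N}|\theta_j-\theta_{j'}|.
\end{equation}

Let $0\le i\le N$ and let $I\subseteq\Z$ contain $\{k:0\le k\le T-2N\}$. In the sum $\sum_{k\in I}\ip{V_{k+i}}{e(\bar p_k)}$, replacing $\bar p_k$ by $p_{k+i}$ causes an error of at most $CQ$, by \eqref{l2}. Extending the sum to $\Z$ then adds $O(N)$ nonzero terms of size $O(R^2/N)$, and the result is $Y(N)$. So by \eqref{young}
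\begin{equation}\label{young2}
\sum_{k\in I}\ip{V_{k+i}}{e(\bar p_k)}\le C(R^2+Q\log T).
\end{equation}
Combining \eqref{fa}, \eqref{phibar} and \eqref{young2} we obtain
\begin{equation}\label{psibar}
\sum_{k=0}^{T-N}\psi(\bar\zeta_k)\le C(\mathcal D+Q\log T).
\end{equation}
For $N=1$ we have $\bar\zeta_k=\zeta_{k+1}$. It therefore remains to prove that
\begin{equation}\label{goal}
Q\le C\mathcal D\log T.
\end{equation}

{\it Step 3: rotation at the dominant time scale.} We may assume $Q>300\mathcal D$. By \eqref{Qtriv}, $Q=Q(N)$ for some $N$ with $64\le N\le T/4$, which we now fix. Put
$$N'=\lfloor N/64\rfloor,\qquad I=\{0,\dots,T-2N\},\qquad\Delta_k=(\bar\zeta_k,\bar\zeta_{k+N'},\bar\zeta_{k+N})\quad(k\in I).$$
By \eqref{l2},
\begin{equation}\label{sumE}
\sum_{k\in I}E_N(\Delta_k)\le200\,Q.
\end{equation}
We have $\|V_k\|_2^2=Q/N$ and $N\sum_{k\in\Z}\ip{V_k}{V_{k+N}}=Q(2N)-Q(N)\le0$. Also $\|V_{k+j}-V_k\|_2\le2\sqrt{jQ}/N$. Hence, for $1\le j\le N'$,
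$$\sum_{k\in\Z}\ip{V_{k+j}}{V_k-V_{k+N}}\ge\frac QN\Big(1-4\sqrt{j/N}\Big)\ge\frac Q{2N}.$$
Summing over $j$ and using $N'\ge N/128$ gives
$$\sum_{k\in\Z}\ip{P_{k+N'}-P_k}{V_{k+N}-V_k}\ge\frac Q{256}.$$
By \eqref{resc}, \eqref{l2} and \eqref{twist}, replacing $P$ by $\bar p$ and $V$ by $\bar u$ changes the left-hand side by at most $C\delta_0Q$. The terms with $k\notin I$ contribute $O(R^2)$. So, if $\delta_0$ is small enough,
\begin{equation}\label{sumomega}
\sum_{k\in I}\omega(\Delta_k)\ge\frac Q{300}-CR^2.
\end{equation}

{\it Step 4: the sum of the $\epsilon(\Delta_k)$.} Let $i,i'\in\{0,N',N\}$. Put
$$W_k(a,b)=(\bar\theta_ka,\bar\theta_k^{-1}b),\qquad\vartheta_k=\sum_{j=k}^{k+2N-1}|\bar\theta_{j+1}-\bar\theta_j|.$$
Then $\sum_k\vartheta_k\le2N$, and $|\theta_j-\bar\theta_k|\le\delta+\vartheta_k$ for $k<j\le k+2N$. By \eqref{resc}, each of the two blocks of $W_kV_{k+i}$ is the corresponding block of $\bar u_{k+i}$ multiplied by a scalar $1+O(\delta+\vartheta_k)$. Together with \eqref{twist} this gives, for $k\in I$,
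$$\big|\ip{\bar u_{k+i}}{\bar p_{k+i'}}-\ip{W_kV_{k+i}}{P_{k+i'}}\big|\le C(\delta+\vartheta_k)Z_k,$$
where
$$Z_k=\psi(\bar\zeta_{k+i})+\|V_{k+i}\|\big(\|\bar p_{k+i'}-\bar p_{k+i}\|+\mu_{k+i'}\big).$$
Now $Z_k\le CR^2/N$, and $\sum_{k\in I}Z_k\le C(\mathcal D+Q\log T)$ by \eqref{l2} and \eqref{psibar}. Hence
$$\sum_{k\in I}(\delta+\vartheta_k)Z_k\le C(\mathcal D+\delta Q\log T).$$
Furthermore,
\begin{multline*}
\ip{W_kV_{k+i}}{P_{k+i'}}+\ip{W_kV_{k+i'}}{P_{k+i}}\\
=\ip{W_kP_{k+i-1}}{P_{k+i'-1}}-\ip{W_kP_{k+i}}{P_{k+i'}}-\ip{W_kV_{k+i}}{V_{k+i'}}.
\end{multline*}
Summed over $I$, the first two terms on the right give $O(R^2)$, because $\sum_k\|W_{k+1}-W_k\|\le C$. The third gives $O(\mathcal D)$, because $\|V_k\|_2^2\le4\mathcal D$ by \eqref{Qtriv}. The definition of $D$ in \eqref{Dpos} and the bound \eqref{phibar} now yield
\begin{equation}\label{sumeps}
\sum_{k\in I}\epsilon(\Delta_k)\le C(\mathcal D+\delta Q\log T).
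\end{equation}

{\it Step 5: conclusion.} Apply \eqref{fb} to $\Delta_k$ with the rescalings $V_k,V_{k+N'},V_{k+N}$, and sum over $I$. By \eqref{phibar}, \eqref{young2}, \eqref{sumE}, \eqref{sumomega} and \eqref{sumeps}, there is $C_1\ge1$, depending only on $e$ and $\lambda$, such that
$$\frac Q{300}\le\frac Q{1000}+\frac{C_1}\tau(\mathcal D+\delta Q\log T)+C_1\tau Q\log T\qquad\forall\tau\in(0,1].$$
Choose $\tau=(1000\,C_1\log T)^{-1}$ and require $\delta_0\le(1000\,C_1)^{-2}$. Then the three terms with $Q$ on the right add up to at most $3Q/1000<Q/300$, and \eqref{goal} follows.
\end{proof}

\subsection{Convergence of the iterates and ergodic rates}\label{sub33}

We return to Problem \ref{pb} and fix a saddle point $(x^*,z^*,y^*)$. Constants may depend on the data of Problem \ref{pb} and on this saddle point, but not on $(\theta_k)$. For $w=(x,z)$ let
$$Bw=Ax-z,\qquad Sw=\big(M_1^{1/2}x,\ (M_2+c\id)^{1/2}z\big),$$
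$$\Phi(w)=l(x^*+x,z^*+z,y^*)-l(x^*,z^*,y^*).$$
The function $\Phi$ and its conjugate $\Phi^*$ are convex, semialgebraic and nonnegative, and both vanish at $0$. Put
$$w^k=(x^k-x^*,z^k-z^*),\qquad p_k=(a_k,b_k)=\big(Sw^k,\ c^{-1/2}(y^k-y^*)\big).$$
Define $u_k=(r_k,s_k)$ by \eqref{kin}, so that $s_k=-\sqrt c\,Bw^k$, and let $\zeta_k=(p_k,u_k)$. Finally, let
$$|p|_\theta^2=\theta\|a\|^2+\theta^{-1}\|b\|^2,\qquad\Gamma_k=|p_{k-1}|^2_{\theta_k}-|p_k|^2_{\theta_k}.$$

\begin{lemma}\label{embed}
In the setting of Problem \ref{pb} there exist functions $F,G$ as in Subsection \ref{sub31} and constants $\delta_1,C>0$ such that the following holds. If $|\theta_k-1|\le\delta_1$, then $\zeta_k$ is a state, $\Gamma_k\ge0$ and
\begin{equation}\label{phik}
\Phi(w^k)\le\varphi(\zeta_k)\le\ip{u_k}{p_k}+C\|u_k\|^2.
\end{equation}
If in addition $k\ge2$ and $|\theta_{k-1}-1|\le\delta_1$, then
\begin{equation}\label{phiGamma}
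\varphi(\zeta_k)\le C(\Gamma_k+\Gamma_{k-1}).
\end{equation}
\end{lemma}

\begin{proof}
For $r=(r^x,r^z)$ let $Hr=-\sqrt c\,(M_2+c\id)^{-1/2}r^z$, so that $\|H\|\le1$. The map $w\mapsto(Sw,-\sqrt c\,Bw)$ is injective, because $M_1+A^TA\succ0$. Define
\begin{align*}
F(a,s)&=\Phi(w)+\tfrac32\|s\|^2\qquad\text{if }(a,s)=(Sw,-\sqrt c\,Bw),\\
G(r,b)&=\Phi^*\big(Sr-\sqrt c\,B^T(b+Hr)\big)+\tfrac32\|r\|^2,
\end{align*}
and $F=+\infty$ outside the range of this map. For $(a,s)$ in the range,
\begin{equation}\label{pair}
\ip{Sr-\sqrt c\,B^T(b+Hr)}w=\ip ra+\ip sb+\ip{Hr}s.
\end{equation}
So \eqref{H} follows from the Fenchel--Young inequality for $\Phi$.

Choose $\delta_1\le\frac12$ such that $\theta M_1-\frac L2\id\succcurlyeq\delta_1M_1$ whenever $|\theta-1|\le\delta_1$. Let
$$\tilde y^k=y^k+c_k(z^k-z^{k-1})=y^*+\sqrt c\,(b_k+Hr_k).$$
The optimality conditions of the two subproblems read
\begin{equation}\label{opt}
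\begin{aligned}
\theta_kM_1(x^{k-1}-x^k)-A^T\tilde y^k-\nabla h(x^{k-1})&\in\partial f(x^k),\\
\theta_k(M_2+c\id)(z^{k-1}-z^k)+\tilde y^k&\in\partial g(z^k).
\end{aligned}
\end{equation}
By the descent lemma, $\nabla h(x^{k-1})$ is an $\varepsilon_k$-subgradient of $h$ at $x^k$, with $\varepsilon_k=\frac L2\|x^k-x^{k-1}\|^2\le C\|r_k\|^2$. Hence $Sr_k-\sqrt c\,B^T(b_k+Hr_k)$ is an $\varepsilon_k$-subgradient of $\Phi$ at $w^k$. With \eqref{pair} this gives \eqref{phik}.

Inequality \eqref{fejer} says that $\Gamma_k\ge\rho_k\ge0$. Expanding the squares shows also that $\Gamma_k\ge2\ip{u_k}{p_k}$. For \eqref{phiGamma} it thus suffices to show that $\|u_k\|^2\le C(\rho_k+\rho_{k-1})$. As in \cite{bbc}, we use the monotonicity of $\partial g$ at consecutive iterates. Since $y^k-M_2^k(z^k-z^{k-1})\in\partial g(z^k)$, and likewise for $k-1$, we get
$$c_k\|z^k-z^{k-1}\|^2\le\ip{z^k-z^{k-1}}{\,c_k(Ax^k-z^{k-1})+M_2^{k-1}(z^{k-1}-z^{k-2})}.$$
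Therefore $\|z^k-z^{k-1}\|^2\le C(\rho_k+\rho_{k-1})$, and the same bound follows for $\|Ax^k-z^k\|^2$. Finally, $\delta_1\|x^k-x^{k-1}\|^2_{M_1}\le\rho_k$.
\end{proof}

The next lemma replaces Fej\'er monotonicity. A deviation of size $\delta$, sustained for $T$ iterations, costs only $O(\delta\log^2T)$.

\begin{lemma}\label{window}
In the setting of Problem \ref{pb} there exist $\delta_2,C>0$ such that the following holds. Let $k_0\ge1$ and $T\ge3$. Suppose that $|\bar\theta_k-1|\le\delta_2$ and $|\theta_k-\bar\theta_k|\le\delta$ for $k_0\le k\le k_0+T$, and that
$$\varpi:=\delta\log^2T+\sum_{k=k_0+1}^{k_0+T}|\bar\theta_k-\bar\theta_{k-1}|\le\delta_2.$$
Then $\mathcal E_k:=|p_k|^2_{\bar\theta_k}$ satisfies
$$\mathcal E_k+\sum_{j=k_0+1}^k\Gamma_j\le(1+C\varpi)\,\mathcal E_{k_0}\qquad\text{for }k_0\le k\le k_0+T.$$
\end{lemma}

\begin{proof}
Take $\delta_2\le\min\{\delta_0,\delta_1/2\}$. Let
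$$R=\max_{k_0\le k\le k_0+T}\|p_k\|,\qquad\mathcal D=R^2+\sum_{k=k_0+1}^{k_0+T}\varphi(\zeta_k).$$
By \eqref{kin}, $\|a_{j-1}\|^2-\|a_j\|^2=2\theta_j^{-1}\ip{r_j}{a_j}+\theta_j^{-2}\|r_j\|^2$, and a similar identity holds for $b$. Hence
$$\Gamma_j\le\mathcal E_{j-1}-\mathcal E_j+C|\bar\theta_j-\bar\theta_{j-1}|R^2+C\delta\big(\psi(\zeta_j)+\|u_j\|^2\big).$$
Summing and applying Theorem \ref{exchange} we obtain
\begin{equation}\label{almost}
\mathcal E_k+\sum_{j=k_0+1}^k\Gamma_j\le\mathcal E_{k_0}+C\varpi\mathcal D\qquad\text{for }k_0\le k\le k_0+T.
\end{equation}
Now $R^2\le2\max_k\mathcal E_k$, and $\varphi(\zeta_{k_0+1})\le CR^2$ by \eqref{phik}. The other terms of $\mathcal D$ are bounded by \eqref{phiGamma}. Thus \eqref{almost} gives $\mathcal D\le C(\mathcal E_{k_0}+\varpi\mathcal D)$. Since $\mathcal D$ is finite, for small $\delta_2$ this implies $\mathcal D\le2C\mathcal E_{k_0}$, which we insert in \eqref{almost}.
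\end{proof}

We are ready to prove the main result.

\begin{theorem}\label{main}
In the setting of Problem \ref{pb}, assume that there exist $\gamma>2$ and a sequence $\bar\theta_k\to1$ such that
$$\sum_k|\bar\theta_{k+1}-\bar\theta_k|<+\infty\qquad\text{and}\qquad\theta_k-\bar\theta_k=O\big((\log k)^{-\gamma}\big).$$
Let $v^*$ be the optimal value of \eqref{prim}. Then, for every starting point:
\begin{itemize}
\item[(i)] the sequence $(x^k,z^k,y^k)$ converges to a saddle point of $l$;
\item[(ii)] $\sum_k\|Ax^k-z^k\|^2<+\infty$ and $f(x^k)+h(x^k)+g(z^k)\to v^*$;
\item[(iii)] the averages $(\hat x^k,\hat z^k)=\sum_{j=1}^kc_j(x^j,z^j)\big/\sum_{j=1}^kc_j$ satisfy
$$\|A\hat x^k-\hat z^k\|+\big|f(\hat x^k)+h(\hat x^k)+g(\hat z^k)-v^*\big|=O(1/k).$$
\end{itemize}
\end{theorem}

\begin{proof}
Let $t_j=2^{2^j}$. For $t_j\le k_0<t_{j+1}$ take $T=t_{j+1}$. The interval $[k_0,k_0+T]$ contains $t_{j+1}$ and lies in $[t_j,t_{j+2}]$. On it we may take $\delta=O(2^{-\gamma j})$, while $\log^2T=O(4^j)$. So $\varpi$ is at most
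$$\varpi_j:=C'\,2^{-(\gamma-2)j}+\sum_{t_j<k\le t_{j+2}}|\bar\theta_k-\bar\theta_{k-1}|$$
with $C'$ independent of $j$, and $\sum_j\varpi_j<+\infty$. For large $k_0$ we can therefore apply Lemma \ref{window} successively with the initial indices $k_0,t_{j+1},t_{j+2},\dots$ This gives $\sum_{k>k_0}\Gamma_k<+\infty$ and
\begin{equation}\label{stable}
\sup_{k\ge k_0}\|p_k\|\le2\|p_{k_0}\|\qquad\text{for all sufficiently large }k_0.
\end{equation}
By \eqref{phiGamma}, the numbers $\varphi(\zeta_k)$ are summable from some index on. In particular,
\begin{equation}\label{sums}
\sum_{k\ge1}\big(\|u_k\|^2+\Phi(w^k)\big)<+\infty.
\end{equation}

Since $w^k$ is a fixed linear function of $(a_k,s_k)$, the sequence $(x^k,z^k,y^k)$ is bounded. As $u_k\to0$, the vectors $M_1(x^k-x^{k-1})$, $\nabla h(x^k)-\nabla h(x^{k-1})$, $z^k-z^{k-1}$ and $Ax^k-z^k$ tend to $0$. Passing to the limit in \eqref{opt} along a subsequence shows that every cluster point satisfies \eqref{kkt}.

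The saddle point fixed at the beginning of this subsection was arbitrary, so we may take it to be a cluster point. Then $\liminf\|p_k\|=0$, and \eqref{stable} gives $p_k\to0$. Hence $w^k\to0$ and $y^k\to y^*$, which proves (i).

For all $(x,z)$ we have
$$f(x)+h(x)+g(z)-v^*=\Phi(x-x^*,z-z^*)-\ip{y^*}{Ax-z}.$$
So (ii) follows from \eqref{sums}. For (iii), note that $A\hat x^k-\hat z^k=(y^k-y^0)/\sum_{j\le k}c_j=O(1/k)$. By convexity and \eqref{sums}, also $0\le\Phi(\hat x^k-x^*,\hat z^k-z^*)=O(1/k)$.
\end{proof}

\begin{remark}
For $\theta_k=\bar\theta_k$ the hypothesis of Theorem \ref{main} is \eqref{bv}, with $c=\lim c_k$. For $\bar\theta_k=1$ it admits every positive sequence $c_k$ which converges to $c$ at a polynomial rate, however small the exponent. By Theorem \ref{ex1} this special case already fails without semialgebraicity. By Theorem \ref{ex2} it fails when the scalar factor $\theta_k$ is replaced by a matrix perturbation of the metric. The scalar structure enters the proof through \eqref{resc}.
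\end{remark}

\begin{remark}
The constants depend on the problem and are not explicit, since Theorem \ref{field} is proved by contradiction. We do not claim that the condition $\gamma>2$ is optimal. Both logarithmic factors in Theorem \ref{exchange} originate in the sum over dyadic time scales in \eqref{young}. Whether $\theta_k\to1$ alone suffices in the setting of Problem \ref{pb} is left open.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{abdt} F. Atenas, H.H. Bauschke, M.N. Dao, M.K. Tam, Relocated fixed-point iterations with applications to variable stepsize resolvent splitting, arXiv:2507.07428.

\bibitem{abs} H. Attouch, J. Bolte, B.F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, Math. Program. 137, 91--129, 2013.

\bibitem{bbc} S. Banert, R.I. Bo\c t, E.R. Csetnek, Fixing and extending some recent results on the ADMM algorithm, arXiv:1612.05057.

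\bibitem{bcr} J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

\bibitem{blt} J.M. Borwein, G. Li, M.K. Tam, Convergence rate analysis for averaged fixed point iterations in the presence of H\"older regularity, arXiv:1510.06823.

\bibitem{cv} P.L. Combettes, B.C. V\~u, Variable metric quasi-Fej\'er monotonicity, Nonlinear Anal. 78, 17--31, 2013.

\bibitem{dm} L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84, 497--540, 1996.

\bibitem{fs} C. Fefferman, P. Shvartsman, Sharp finiteness principles for Lipschitz selections, Geom. Funct. Anal. 28, 1641--1705, 2018.

\bibitem{fgp} P. Frankel, G. Garrigos, J. Peypouquet, Splitting methods with variable metric for Kurdyka--\L ojasiewicz functions and general convergence rates, J. Optim. Theory Appl. 165, 874--900, 2015.

\bibitem{gam} M.L.N. Gon\c calves, J.G. Melo, M. Marques Alves, Pointwise and ergodic convergence rates of a variable metric proximal ADMM, arXiv:1702.06626.

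\bibitem{hh} D. Han, B. He, A new accuracy criterion for approximate proximal point algorithms, J. Math. Anal. Appl. 263, 343--354, 2001.

\bibitem{hyw} B.S. He, H. Yang, S.L. Wang, Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities, J. Optim. Theory Appl. 106, 337--356, 2000.

\bibitem{lmn} D.A. Lorenz, J. Marquardt, E. Naldi, The degenerate variable metric proximal point algorithm and adaptive stepsizes for primal-dual Douglas--Rachford, arXiv:2302.13128.

\bibitem{ltd} D.A. Lorenz, Q. Tran-Dinh, Non-stationary Douglas--Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence, Comput. Optim. Appl. 74, 67--92, 2019.

\bibitem{online} Online penalty parameter adaptation for ADMM: from convex theory to nonconvex AI workloads, arXiv:2612.08436.

\bibitem{rock} R.T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, Math. Oper. Res. 1, 97--116, 1976.

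\bibitem{st} R. Shefi, M. Teboulle, Rate of convergence analysis of decomposition methods based on the proximal method of multipliers for convex minimization, SIAM J. Optim. 24, 269--297, 2014.

\bibitem{young} L.C. Young, An inequality of the H\"older type, connected with Stieltjes integration, Acta Math. 67, 251--282, 1936.

\end{thebibliography}
\end{document}
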